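\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\Rel}{\textsc{Rel}}
\newcommand{\Reg}{\textsc{Reg}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{A Short Proof of the $T^{2/3}$ Regret Bound for\\
Oracle-Based Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Syrgkanis, Luo,
Krishnamurthy and Schapire that an oracle-based algorithm has regret
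$O((KT)^{2/3}(\log N)^{1/3})$ for contextual bandits with adversarial costs
and i.i.d.\ or known contexts. Here $K$, $T$ and $N$ count actions, rounds and
policies. We keep their relaxation, algorithm and constants. The proof rests on
one observation: all perturbed policy scores are multiples of the largest
possible cost estimate, so only policies exactly tied for the lead matter in a
given round. A check of two cases then replaces the minimax theorem and
symmetrization. The same argument cuts the oracle calls per round from $K+1$ to
one and, with a different perturbation, recovers the later bound
$O(T^{2/3}(K\log N)^{1/3})$.
\end{abstract}

\section{Introduction}

In a \emph{contextual bandit} problem, a learner repeatedly sees a context,
takes one of $K$ actions, and learns the cost of that action alone. Its
\emph{regret} after $T$ rounds measures its total cost against that of the best
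of $N$ policies, each of which maps contexts to actions. Exp4~\cite{Auer2002}
has regret $O(\sqrt{KT\log N})$, but it stores a weight for every policy.
\emph{Oracle-based} algorithms avoid this by reaching the policies only through
an offline optimization routine. They were first developed for i.i.d.\
costs~\cite{Langford2007,Dudik2011,Agarwal2014}.

For adversarial costs, Rakhlin and Sridharan~\cite{Rakhlin2016} and Syrgkanis,
Krishnamurthy and Schapire~\cite{SKS2016} obtained regret of order $T^{3/4}$.
Syrgkanis, Luo, Krishnamurthy and Schapire~\cite{SLKS2016} lowered this to
$O((KT)^{2/3}(\log N)^{1/3})$. Their proof bounds the value of a one-round game
by applying the minimax theorem, symmetrizing with a ghost sample, randomizing
the remaining coordinates, and optimizing over the resulting noise
distributions. A separate argument solves the game with $K+1$ oracle calls.
Banihashem, Hajiaghayi, Shin and Springer~\cite{BHSS2023} saved a factor
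$K^{1/3}$ by using noise on a single coordinate. Their proof retains the
argument of~\cite{SLKS2016} through the symmetrization step.

Two recent papers go further by other methods. Buzaglo and
Hazan~\cite{Buzaglo2026} dispense with sampling access to the contexts, using a
Gaussian change of measure and losing a factor $\log^{4/3}T$ relative
to~\cite{SLKS2016}. Banihashem and Hajiaghayi~\cite{BH2026} reach regret
$O(\sqrt{KT\log(2N)}\log(2KT))$ with polynomially many oracle calls, using
optimized noise scales, information inequalities and Pr\'ekopa's theorem.

In this paper, we prove the main theorem of~\cite{SLKS2016} in full, with no
tool beyond Jensen's inequality and an exponential moment bound. Their
algorithm rounds each cost estimate to $0$ or $L$, and its perturbations are
also multiples of $L$. Hence a policy that is not in the lead trails by at least
$L$, and no single estimate can put it ahead. If the leaders agree on the
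current action, following them costs exactly as much, in expectation, as the
best score rises. If they disagree, the learner loses at most $1$, and one round
of perturbation lowers the best score by at least $1$ in expectation.
Section~\ref{sec:regret} turns these two cases into the theorem.
Section~\ref{sec:efficiency} uses them to solve the game with one oracle call.

Several ideas here are borrowed. The framework is that of~\cite{Rakhlin2016},
and the estimator, relaxation and strategy are those of~\cite{SLKS2016}. Random
playout appears in~\cite{Abernethy2008,Rakhlin2012}, and~\cite{Rakhlin2012}
connects it to Follow the Perturbed Leader~\cite{Kalai2005}. Charging regret to
rounds in which the lead is contested is also familiar: see the leader changes
of~\cite{deRooij2014}, the ``lead pack'' of~\cite{Devroye2013} and, closest to
our argument, the disagreement among nearly leading hypotheses
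in~\cite{Buzaglo2026}. What we add is that the rounding in~\cite{SLKS2016} turns
near ties into exact ties, whose probability never has to be estimated. We have
not seen this used before.

\section{Model and Preliminaries}

\paragraph{Basic notation.}
We write $[K]=\{1,\dots,K\}$ and $x_{1:t}=(x_1,\dots,x_t)$. The probability
simplex in $\mathbb{R}^K$ is $\Delta_K$, the standard basis is
$\ee_1,\dots,\ee_K$, and $\zero,\one$ are the constant vectors.

\paragraph{Contextual online learning.}
In round $t\in[T]$ the learner sees a context $x_t$, draws an action $\hat y_t$
from a distribution $q_t\in\Delta_K$ of its choice, and observes only the entry
$c_t(\hat y_t)$ of a cost vector $c_t\in[0,1]^K$. The contexts are independent,
and the learner can sample from the law of each. This covers i.i.d.\ contexts
with sampling access, and also the transductive setting, where each law is a
point mass. The adversary is non-adaptive: $c_t$ may depend on $x_{1:t}$, but
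not on the learner's random choices. For a class $\Pi$ of $N$ policies,
\[
\Reg=\sum_{t=1}^T\dotp{q_t}{c_t}-\min_{\pi\in\Pi}\sum_{t=1}^T c_t(\pi(x_t)).
\]

\paragraph{Optimization value oracle.}
Given contexts $x_{1:n}$ and vectors $v_{1:n}$ in $\mathbb{R}^K$, the oracle
returns the number $\min_{\pi\in\Pi}\sum_{\tau=1}^n v_\tau(\pi(x_\tau))$.

\subsection{Relaxation based algorithms}

Let $I_t$ be the learner's record of round $t$. It consists of $x_t$, $q_t$,
$\hat y_t$, $c_t(\hat y_t)$ and any random bits the learner keeps. A
\emph{relaxation} assigns a real number $\Rel(I_{1:t})$ to each history.

\begin{defn}[\cite{Rakhlin2016,SLKS2016}]
A relaxation and a strategy are \emph{admissible} if, for every $t$ and
$I_{1:t-1}$, the strategy ensures
\begin{equation}\label{eq:step}
\E_{x_t}\sup_{c_t}\E\bigl[c_t(\hat y_t)+\Rel(I_{1:t})\bigr]\le\Rel(I_{1:t-1}),
\end{equation}
and if, for all $x_{1:T}$, $c_{1:T}$ and all choices of $q_{1:T}$,
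\begin{equation}\label{eq:final}
\E\bigl[\Rel(I_{1:T})\bigr]\ge-\min_{\pi\in\Pi}\sum_{t=1}^T c_t(\pi(x_t)).
\end{equation}
The unsubscripted expectations are over the learner's randomness, in round $t$
for \eqref{eq:step} and in all rounds for \eqref{eq:final}.
\end{defn}

\begin{lemma}[\cite{Rakhlin2016}]\label{lem:telescope}
An admissible strategy satisfies $\E[\Reg]\le\Rel(\emptyset)$.
\end{lemma}
\begin{proof}
Taking expectations in \eqref{eq:step} and summing over $t$ gives
$\E\sum_t\dotp{q_t}{c_t}+\E\,\Rel(I_{1:T})\le\Rel(\emptyset)$. Now apply
\eqref{eq:final} conditionally on $x_{1:T}$ and $c_{1:T}$.
\end{proof}

\section{A Simpler Analysis of the Contextual Bandit Algorithm}\label{sec:regret}

We first recall the construction of~\cite{SLKS2016}. Fix a real $L\ge K$. For
$c\in[0,1]^K$, let $p_c$ be the distribution that gives probability $c(i)/L$ to
$L\ee_i$ for each $i\in[K]$, and the remaining probability to $\zero$. Its mean
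is $c$. After drawing $\hat y_t$ from a distribution $q$ whose entries are all
at least $1/L$, the learner forms the estimate
\begin{equation}\label{eq:estimate}
\hat c_t=\begin{cases}
L\ee_{\hat y_t}&\text{with probability } c_t(\hat y_t)/(Lq(\hat y_t)),\\
\zero&\text{otherwise.}
\end{cases}
\end{equation}
Thus $\hat c_t\sim p_{c_t}$, whichever such $q$ was used. Only such $q$ are
considered below.

The perturbation for round $\tau$ is $\xi_\tau=2Z_\tau\epsilon_\tau$. Here
$\epsilon_\tau$ is uniform on $\{-1,1\}^K$, and $Z_\tau$ equals $L$ with
probability $K/L$ and $0$ otherwise, all independently. A \emph{playout}
$\rho_t=(x,\xi)_{t+1:T}$ is a fresh sample of the future contexts and
perturbations. The relaxation is\footnote{The arXiv version
of~\cite{SLKS2016} prints $Z_t$ for $Z_\tau$ in the second sum, an evident
misprint.}
\begin{equation}\label{eq:rel}
\Rel(I_{1:t})=\frac{(T-t)K}{L}-\E_{\rho_t}\min_{\pi\in\Pi}
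\Bigl(\sum_{\tau\le t}\hat c_\tau(\pi(x_\tau))
+\sum_{\tau>t}\xi_\tau(\pi(x_\tau))\Bigr).
\end{equation}
To bound $\Rel(\emptyset)$ we use a standard inequality, whose short proof is in
the appendix.

\begin{lemma}[cf.\ \cite{Massart2000}]\label{lem:max}
If $\E e^{\lambda Y_j}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda>0$ and
$j\in[N]$, then $\E\max_jY_j\le\sqrt{2\sigma^2\log N}$.
\end{lemma}

Given $I_{1:t-1}$, $x_t$ and $\rho_t$, define the \emph{score} of a policy, and
the best score after charging a vector $v\in\mathbb{R}^K$ in round $t$, by
\[
B(\pi)=\sum_{\tau<t}\hat c_\tau(\pi(x_\tau))+\sum_{\tau>t}\xi_\tau(\pi(x_\tau)),
\qquad
\Psi(v)=\min_{\pi\in\Pi}\bigl(B(\pi)+v(\pi(x_t))\bigr).
\]
The strategy selects any minimizer
\begin{equation}\label{eq:game}
q_t^*(\rho_t)\in\argmin_{q\in\Delta_K}G(q),
\qquad
G(q)=\max_{c\in[0,1]^K}\bigl(\dotp{q}{c}-\E_{\hat c\sim p_c}\Psi(\hat c)\bigr),
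\end{equation}
adds uniform exploration, and averages over the playout:
\begin{equation}\label{eq:strategy}
q_t(\rho_t)=\Bigl(1-\frac KL\Bigr)q_t^*(\rho_t)+\frac1L\one,
\qquad q_t=\E_{\rho_t}q_t(\rho_t).
\end{equation}
Up to an additive constant, \eqref{eq:game} is the game in
\cite[Eq.~(7)]{SLKS2016}, since the set $\Delta'_D$ there is exactly
$\{p_c:c\in[0,1]^K\}$. Algorithm~\ref{alg:main} uses one playout in place of
the average.

\begin{algorithm}[ht]
\caption{The contextual bandit algorithm of~\cite{SLKS2016}}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} $L\ge K$
\FOR{$t=1,\dots,T$}
\STATE Receive $x_t$ and sample a fresh playout $\rho_t$.
\STATE Play $\hat y_t\sim q_t(\rho_t)$, as defined by \eqref{eq:game} and \eqref{eq:strategy}.
\STATE From the observed cost, form $\hat c_t$ by \eqref{eq:estimate} with $q=q_t(\rho_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3]{SLKS2016}}]\label{thm:main}
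For every $L\ge K$, the relaxation \eqref{eq:rel} is admissible, both with the
strategy \eqref{eq:strategy} and with Algorithm~\ref{alg:main}, and
\[
\E[\Reg]\le 2\sqrt{2TKL\log N}+TK/L .
\]
If $N\ge2$ and $T\ge K^2\log N$, the choice $L=(KT/\log N)^{1/3}$ gives
$\E[\Reg]\le(1+2\sqrt2)(KT)^{2/3}(\log N)^{1/3}$.
\end{theorem}

\begin{proof}
\textbf{Final condition.} We have
$\Rel(I_{1:T})\ge-\sum_t\hat c_t(\pi(x_t))$ for every $\pi$, and $\hat c_t$ has
mean $c_t$. Taking expectations and choosing the best $\pi$ gives
\eqref{eq:final}.

\medskip\noindent\textbf{$t$-th step condition.}
Fix $I_{1:t-1}$, $x_t$ and $\rho_t$. Call a policy a \emph{leader} if its score
is the minimum $\Psi(\zero)$, and let $A\subseteq[K]$ be the set of actions that
the leaders take at $x_t$. Then
\begin{equation}\label{eq:key}
\Psi(v)\le\Psi(\zero)+\min_{i\in A}v(i)\quad\text{for all }v\in\mathbb{R}^K,
\quad\text{with equality if }v\in[0,L]^K.
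\end{equation}
Indeed, the right side is the minimum defining $\Psi(v)$, restricted to leaders.
Scores differ by integer multiples of $L$, so every other policy has score at
least $\Psi(\zero)+L$ and cannot do better when $v\in[0,L]^K$.

We apply the equality in \eqref{eq:key} to $\hat c$ and the inequality to
$\xi_t$, in two cases.
\begin{itemize}
\item \emph{The leaders agree: $A=\{a\}$.} Then
$\E_{\hat c\sim p_c}\Psi(\hat c)=\Psi(\zero)+c(a)$ for every $c$, so
\[
G(\ee_a)=-\Psi(\zero),\qquad
\E\,\Psi(\xi_t)\le\Psi(\zero)+\E\,\xi_t(a)=\Psi(\zero).
\]
\item \emph{The leaders disagree: $A$ contains $a\ne b$.} Since $\hat c$ has at
most one nonzero entry, $\Psi(\hat c)=\Psi(\zero)$. The minimum of two
independent signs has mean $-1/2$, and $\E Z_t=K$. So, for every $q$,
\[
G(q)=1-\Psi(\zero),\qquad
\E\,\Psi(\xi_t)\le\Psi(\zero)+\E\min\{\xi_t(a),\xi_t(b)\}=\Psi(\zero)-K.
\]
\end{itemize}
In both cases $G(q_t^*(\rho_t))=\min_qG(q)\le-\E_{\xi_t}\Psi(\xi_t)$.

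Now average over $\rho_t$. Under both \eqref{eq:strategy} and
Algorithm~\ref{alg:main}, the action $\hat y_t$ has law
$\E_{\rho_t}q_t(\rho_t)$ and the estimate $\hat c_t$ has law $p_{c_t}$.
Exploration adds at most $K/L$ to the cost. Hence, for every $c_t$,
\begin{align*}
\E\bigl[c_t(\hat y_t)+\Rel(I_{1:t})\bigr]
&=\E_{\rho_t}\bigl[\dotp{q_t(\rho_t)}{c_t}-\E_{\hat c\sim p_{c_t}}\Psi(\hat c)\bigr]+(T-t)K/L\\
&\le\E_{\rho_t}G(q_t^*(\rho_t))+(T-t+1)K/L\\
&\le-\E_{\rho_t,\xi_t}\Psi(\xi_t)+(T-t+1)K/L .
\end{align*}
The last line does not involve $c_t$. Its expectation over $x_t$ is
$\Rel(I_{1:t-1})$, because $(x_t,\xi_t,\rho_t)$ is distributed as $\rho_{t-1}$.
This proves \eqref{eq:step}.

\medskip\noindent\textbf{Regret bound.}
Put $Y_\pi=-\sum_t\xi_t(\pi(x_t))$. Lemma~\ref{lem:telescope} gives
$\E[\Reg]\le\E\max_\pi Y_\pi+TK/L$. Since $\cosh s\le e^{s^2/2}$,
Lemma~\ref{lem:max} applies conditionally on $(x,Z)_{1:T}$ with
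$\sigma^2=4\sum_tZ_t^2$. As $\E\sigma^2=4TKL$, Jensen's inequality yields
$\E\max_\pi Y_\pi\le2\sqrt{2TKL\log N}$. The last claim follows by substitution,
and $T\ge K^2\log N$ ensures $L\ge K$.
\end{proof}

The second case gained $K$ where $1$ was enough. Removing this slack recovers
the rate of~\cite{BHSS2023}. We use a one-sided version of their
single-coordinate noise, namely the estimation error of a round in which every
action costs $1$.

\begin{corollary}\label{cor:sparse}
Run Algorithm~\ref{alg:main} with $\xi_\tau=u_\tau-\one$, where the
$u_\tau\sim p_{\one}$ are independent. For every $L\ge K$,
\[
\E[\Reg]\le\sqrt{2TL\log N}+TK/L .
\]
If $N\ge2$ and $2T\ge K\log N$, the choice $L=(2K^2T/\log N)^{1/3}$ gives
$\E[\Reg]\le2.4\,T^{2/3}(K\log N)^{1/3}$.
\end{corollary}
\begin{proof}
The proof of admissibility needed only three facts about the perturbations:
scores differ by multiples of $L$; $\E\,\xi_t(a)=0$; and
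$\E\min\{\xi_t(a),\xi_t(b)\}\le-1$ for $a\ne b$. All three still hold, the last
because $u_t$ has at most one nonzero entry. For $\lambda>0$, the inequality
$e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives
\[
\E e^{-\lambda\xi_t(i)}=e^{\lambda}\Bigl(1+\frac{e^{-\lambda L}-1}{L}\Bigr)
\le e^{\lambda}\Bigl(1-\lambda+\frac{\lambda^2L}{2}\Bigr)\le e^{\lambda^2L/2}.
\]
So Lemma~\ref{lem:max} applies to the $Y_\pi$, given the contexts, with
$\sigma^2=TL$. For the stated $L$, the bound equals
$3TK/L=3\cdot2^{-1/3}\,T^{2/3}(K\log N)^{1/3}$.
\end{proof}

\section{Computational Efficiency}\label{sec:efficiency}

The two cases also solve the game \eqref{eq:game}. The next lemma strengthens
\cite[Lemma~4]{SLKS2016}, which uses $K+1$ oracle calls.

\begin{lemma}
For every $a\in A$, the point mass $\ee_a$ minimizes $G$. Given $\rho_t$, such an
$a$ can be found with one call to the value oracle and $O(K)$ further
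operations.
\end{lemma}
\begin{proof}
If $|A|\ge2$, we saw that $G$ is constant. If $A=\{a\}$, then
\[
G(q)=\max_{c\in[0,1]^K}\bigl(\dotp{q}{c}-c(a)\bigr)-\Psi(\zero)=1-q(a)-\Psi(\zero),
\]
which is least at $q=\ee_a$. To find an element of $A$, ask the oracle for
$\Psi(v)$ with $v(i)=(i-1)L/K$. By \eqref{eq:key},
\[
\frac KL\,\Psi(v)=K\cdot\frac{\Psi(\zero)}{L}+(\min A-1).
\]
Since $\Psi(\zero)/L$ is an integer, the remainder of the left side modulo $K$
is $\min A-1$.
\end{proof}

For Corollary~\ref{cor:sparse}, make the same query with $u_\tau$ in place of
$\xi_\tau$. This shifts all scores equally, so it preserves $A$, and it makes
them multiples of $L$.

\section{Discussion}

Algorithm~\ref{alg:main} turns out to be Follow the Perturbed Leader with
uniform exploration. With probability $K/L$ it plays a random action. Otherwise
it follows the perturbed leaders if they agree, and may play anything if they do
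not. Its analysis comes down to \eqref{eq:key}, applied once to the cost
estimate and once to the perturbation.

The argument does not improve the exponent $2/3$, because rounding all estimates
to one scale $L$ relies on uniform exploration, which can cost order $TK/L$. The
near-optimal algorithm of~\cite{BH2026} lets the noise scale vary with the
context and the action. We do not know whether its rate has a comparably short
proof.

\appendix
\section{Supplementary Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
For every $\lambda>0$, Jensen's inequality gives
\[
\E\max_jY_j\le\frac1\lambda\log\E\max_je^{\lambda Y_j}
\le\frac1\lambda\log\sum_{j=1}^N\E e^{\lambda Y_j}
\le\frac{\log N}{\lambda}+\frac{\lambda\sigma^2}{2}.
\]
The infimum of the right side over $\lambda>0$ is $\sqrt{2\sigma^2\log N}$.
\end{proof}

\end{document}
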